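# A POLYNOMIAL COMPLEXITY BOUND FOR MODEL-BASED ANNEALING RANDOM SEARCH WITH TWO STEP SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based Annealing Random Search (MARS) was introduced as an implementable substitute for Annealing Adaptive Search, an idealized method whose complexity is linear in the dimension $n$. We prove a polynomial bound for MARS with full-covariance normal models and no exploration, provided the mean is updated with a suitably small step size $\alpha$ and the covariance with step size $\alpha^2$. Let the objective on $\Re^n$ be Lipschitz and concave, or only star-concave, with its $\varepsilon$-optimal points in a known ball. With any fixed number $N\ge2$ of samples per iteration, an $\varepsilon$-optimal point is found with high probability within $\widetilde O(n^3)$ evaluations once the temperature stays below $\varepsilon/(16n)$. The dependence on $1/\varepsilon$ is polylogarithmic. The guarantee survives, with accuracy $2\varepsilon$, arbitrary perturbations of size $\varepsilon/\widetilde O(n)$. It also holds for cross-entropy and other rank-based weights. Under two-sided growth conditions, geometric cooling gives geometric convergence.

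## 1 INTRODUCTION

Model-based random search methods draw candidates from a parameterized distribution, weight them by performance, and move the distribution toward the weighted sample. Examples are the cross-entropy (CE) method (Rubinstein and Kroese 2004), the rank-$\mu$ update of covariance matrix adaptation (Hansen, Müller, and Koumoutsakos 2003), and MARS (Hu and Hu 2010). Their general convergence theory is largely asymptotic (Hu, Hu, and Chang 2012; Hu, Zhou, and Fan 2014; Andrieu et al. 2024). Geometric convergence with covariance adaptation is known for convex quadratic problems (Akimoto 2012, Gissler 2024). We know of no bound for any of these recursions on general concave maximization problems that is polynomial in $n$ and $\ln(1/\varepsilon)$.

For MARS, complexity was the original motivation. Annealing Adaptive Search (AAS) needs a number of iterations linear in $n$, but each iteration requires an exact sample from a Boltzmann distribution (Romeijn and Smith 1994). Hu and Hu (2010) replace that distribution by a surrogate fitted through importance sampling. They prove convergence by letting the sample size grow until the fit is accurate.

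That argument cannot be expected to give a polynomial bound. For the objective $-\|x\|_1$, the Kullback-Leibler (KL) divergence from the Boltzmann distribution to every normal distribution is at least $\frac n2\ln(\pi/e)$. Importance sampling typically needs a sample size exponential in this divergence (Chatterjee and Diaconis 2018), and with fewer samples the weights collapse onto one or two points (Geffner and Domke 2021).

In this paper, we show that an accurate fit is unnecessary. Two samples per iteration suffice if the covariance is updated more slowly than the mean, a precaution long used in practice (Kroese, Porotsky, and Rubinstein 2006). For Lipschitz star-concave objectives with a bounded set of near-optimal points, we obtain a bound of $\widetilde O(n^3)$ evaluations, where $\widetilde O$ hides powers of logarithms. The objective may be perturbed by any function of size $\varepsilon/\widetilde O(n)$, so it may be discontinuous and have local optima throughout the space.

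For comparison, annealing by Markov chain sampling was shown to use $\widetilde O(n^{4.5})$ oracle calls on convex programs (Kalai and Vempala 2006), also under perturbations of size $\varepsilon/n$ (Belloni et al. 2015). At high accuracy, that perturbation size is the largest a polynomial algorithm can tolerate, up to logarithms (Risteski and Li 2016). With much more accurate evaluations of a concave function, a cutting-plane method needs only $\widetilde O(n^2)$ of them (Lee, Sidford, and Vempala 2018). Lee and Valiant (2016) solve star-convex problems in polynomial time, without a Lipschitz assumption, by a specially designed ellipsoid method.

Our potential function is of the type used for the online Newton step (Hazan, Agarwal, and Kale 2007). The closest analyses are those of Lattimore and György (2023) and Fokkema et al. (2024), who design normal sampling methods for convex bandits from estimated gradients and Hessians. Self-normalized and rank-based weights do not provide such estimates. We use two identities instead. The first, a relative of the reparameterization identity of Tucker et al. (2019), describes the mean update at every sample size. The second shows that the drift of the potential depends almost entirely on how the objective varies along rays from points near the optimum.

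Section 2 describes the algorithm and its mean update. Section 3 proves the complexity bound, and Section 4 gives a geometric convergence rate. Section 5 lists problems that are covered, and Section 6 concludes.

## 2 THE TWO-STEP-SIZE MARS ALGORITHM

We wish to maximize a Borel function $H:\Re^n\to\Re$ using only its values. Constraints are treated in Section 5.

At temperature $T_k>0$, AAS samples from the Boltzmann density proportional to $e^{H(x)/T_k}$. MARS instead draws $X_1,\dots,X_N$ from the density $f_k$ of $\mathbf N(\mu_k,\Sigma_k)$ and assigns the *Boltzmann weights*

$$W_i=\frac{e^{H(X_i)/T_k}/f_k(X_i)}{\sum_{l=1}^N e^{H(X_l)/T_k}/f_k(X_l)}. \tag{1}$$

It then mixes the weighted sample with $f_k$ and takes the KL projection onto the normal family, which matches the first two moments. With $d_k=\sum_iW_i(X_i-\mu_k)$, this is the case $\beta=\alpha$, $\iota=1$ of

$$\mu_{k+1}=\mu_k+\alpha d_k,\qquad \Sigma_{k+1}=(1-\beta)\Sigma_k+\beta\sum_{i=1}^NW_i(X_i-\mu_k)(X_i-\mu_k)^T-\iota\beta^2d_kd_k^T. \tag{2}$$

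We take $\beta=\alpha^2$ and allow $\iota\in\{0,1\}$. We omit the exploration samples that Hu and Hu (2010) draw from the initial distribution.

We also allow *rank weights*. Fix $\omega_1\ge\dots\ge\omega_N\ge0$, not all equal and with sum one. The $j$th best candidate receives weight $\omega_j$, and tied candidates share their weights equally. Equal weights on an elite set give CE with smoothing applied to the moments. The choice $\iota=0$ gives the rank-$\mu$ covariance update, without evolution paths or separate step-size control.

For rank weights, set $T_k=0$ and $\kappa=\max_j(\omega_j-\omega_{j+1})$. For Boltzmann weights, set $\kappa=1/(30N)$.

**MARS with Two Step Sizes**

**Step 0:** Select $\mu_0$, $\Sigma_0\succ0$, $N\ge2$, $\alpha\in(0,1)$, and the weighting rule. Set $k=0$.

**Step 1:** Draw $X_1,\dots,X_N$ independently from $\mathbf N(\mu_k,\Sigma_k)$, evaluate $H$ at these points, and compute the weights.

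**Step 2:** Apply (2) with $\beta=\alpha^2$.

**Step 3:** If the budget is exhausted, return the best candidate seen. Otherwise increase $k$ by one and return to Step 1.

To describe one iteration, we condition on the past and drop the index $k$. Write $X_i=\mu+\Sigma^{1/2}Z_i$, and let $X=\mu+\Sigma^{1/2}Z$ be a generic candidate, where $Z\sim\mathbf N(0,I)$. Define

$$q(z)=\|z\|^2-n,\qquad S(z)=H(\mu+\Sigma^{1/2}z)+\tfrac T2q(z).$$

Both rules depend only on the *scores* $S_i=S(Z_i)$. In particular, (1) is proportional to $e^{S_i/T}$. Let $w(t)$ be the weight that the first candidate would receive if its score were $t$, and put $\psi(t)=NE[w(t)]$.

**Lemma 1.** *The function $\psi$ is nondecreasing with values in $[0,N]$. If $\varphi(Z)$ is integrable, then*

$$E\Big[\sum_iW_i\varphi(Z_i)\Big]=E[\psi(S(Z))\varphi(Z)].$$

*Proof.* Weights lie in $[0,1]$, and raising a candidate's score cannot lower its weight. The $N$ terms on the left have equal expectations. Conditioning the first one on $Z_1$ gives the identity. □

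Thus (2) is a stochastic approximation recursion whose mean update is governed by a monotone function of the score. For $h>0$, we smooth this function twice:

$$\bar\psi(t)=\frac1{4h}\int_{-2h}^{2h}\psi(t+v)\,dv,\qquad \chi(t)=\int_0^\infty\bar\psi(t+Tv)e^{-v}\,dv.$$

Both functions are Lipschitz. As their derivatives we use the everywhere-defined versions

$$\bar\psi'(t)=\frac{\psi(t+2h)-\psi(t-2h)}{4h},\qquad \chi'(t)=\int_0^\infty\bar\psi'(t+Tv)e^{-v}\,dv.$$

For a vector field $V$, write $\operatorname{div}^*V(z)=z^TV(z)-\operatorname{div}V(z)$.

**Lemma 2.** *(a) We have $0\le\bar\psi'/2\le\chi'\le N/(4h)$ and $T\chi'\le N$.*

*(b) Let $G:\Re^n\to\Re$ and $V:\Re^n\to\Re^n$ be locally Lipschitz with polynomially bounded derivatives, and let $\bar S=G+Tq/2$. With all functions evaluated at $Z$,*

$$E\big[\bar\psi(\bar S)\operatorname{div}^*V\big]=E\big[\chi'(\bar S)\big(\nabla G^TV+T\operatorname{div}V\big)\big]. \tag{3}$$

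*Proof.* Integration by parts gives $T\chi'=\chi-\bar\psi\le N$. The bound $\chi'\le N/(4h)$ follows from Lemma 1. If $T=0$, then $\chi'=\bar\psi'$. If $T>0$, then

$$w(t)=\sigma\Big(\frac{t-t_0}T\Big),\qquad \sigma(x)=\frac1{1+e^{-x}},\qquad t_0=T\ln\sum_{i\ge2}e^{S_i/T}. \tag{4}$$

For $v\ge0$ we have $\sigma'(x+v)\ge e^{-v}\sigma'(x)$. Averaging gives $\bar\psi'(t+Tv)\ge e^{-v}\bar\psi'(t)$, so $\chi'\ge\bar\psi'/2$.

For (b), Gaussian integration by parts and the chain rule for Lipschitz functions give

$$E[\chi(\bar S)\operatorname{div}^*V]=E[\chi'(\bar S)(\nabla G+TZ)^TV].$$

Subtract $E[T\chi'(\bar S)\operatorname{div}^*V]$ from both sides. □

For $T>0$, the expression $\nabla G^TV+T\operatorname{div}V$ is $T$ times the Stein operator of the Boltzmann density proportional to $e^{G/T}$. The sample size affects only the nonnegative factor $\chi'$. A sign condition on this expression therefore controls the mean update even when the weights have collapsed.

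## 3 POLYNOMIAL COMPLEXITY OF MARS

Let $\mathscr F_k$ be the $\sigma$-field generated by the candidates drawn before iteration $k$. Fix $\varepsilon>0$ and $\delta\in(0,1)$. We compare $H$ with $H^*-F$, where $H^*$ is a constant and $F\ge0$ is locally Lipschitz with $F(x^*)=0$. Assumptions A1–A3 concern the objective, and A4 and A5 concern the inputs.

**Assumptions:**

**A1.** *For some $\gamma\in(0,1]$, $\nabla F(x)^T(x-x^*)\ge\gamma F(x)$ for almost every $x$.*

**A2.** *There are $M,R>0$ and $p\in[1,2]$ such that, with $\rho(x)=1+\|x-x^*\|/R$, we have $\|\nabla F(x)\|\le M\rho(x)^{p-1}$ almost everywhere, and $F(x)\ge\varepsilon(\|x-x^*\|/R)^p$ whenever $\|x-x^*\|\ge R$.*

**A3.** *$\eta:=\sup_x|H(x)-H^*+F(x)|$ is at most $h:=\alpha\gamma\varepsilon/256$.*

**A4.** *$\|\mu_0-x^*\|\le R$ and $\Sigma_0=R^2I$. Each $T_k$ is $\mathscr F_k$-measurable and at most a constant $\bar T$. For a deterministic $k_0\ge0$, we have $T_k\le\gamma\varepsilon/(16n)$ for all $k\ge k_0$.*

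**A5.** *With $C_0$ the constant in Theorem 3,*

$$\alpha=\frac{\gamma\kappa}{C_0N^3nL^2}\quad\text{for some}\quad L\ge\ln\max\Big\{C_0,\,n,\,N,\,\frac1\gamma,\,\frac1\kappa,\,\frac{MR}\varepsilon,\,\frac{\bar T}\varepsilon,\,k_0,\,\frac1\delta\Big\}.$$

Condition A1 is known as quasar-convexity (Hinder, Sidford, and Sohoni 2020). It holds with $\gamma=1$ if $F$ is star-convex, that is, if $F(x^*+t(x-x^*))\le tF(x)$ for all $x$ and $t\in[0,1]$. We then call $H^*-F$ star-concave. An $M$-Lipschitz star-convex $F$ satisfies A2 with $p=1$ if all points with $F\le\varepsilon$ are at distance less than $R$ from $x^*$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Suppose that A1–A5 hold, with either Boltzmann or rank weights. Then, with probability at least $1-\delta$, some candidate $X$ generated in the first*

$$k_0+\lceil\alpha^{-3}\rceil$$

*iterations satisfies $F(X)\le\varepsilon$. In that event, the best candidate has value at least $\sup H-\varepsilon-2\eta$.*

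For fixed $N$, $\gamma$ and $\kappa$, the theorem requires $O(n^3L^6)$ evaluations after iteration $k_0$ and tolerates perturbations of order $\varepsilon/(nL^2)$. The Lipschitz constant and the initial radius enter only through $L$. Before iteration $k_0$ the schedule may be adaptive and need not be monotone. For rank weights one can take $k_0=\bar T=0$.

The temperature condition matches that of AAS up to a constant. Under the density proportional to $e^{-F/T}$, integration by parts gives $\gamma E[F]\le nT$, with equality when $\gamma=1$ and $F$ is a norm of $x-x^*$. Theorem 3 reaches accuracy $16nT/\gamma$ at temperature $T$.

We prepare the proof with four lemmas. The weights do not change if a constant is added to $H$, so we assume $H^*=0$. Below, $C$ and $c$ denote positive absolute constants that do not depend on $C_0$, and $C_0$ is taken as large as needed. By A5,

$$\alpha nL^2\le1/C_0,\qquad \alpha N\le1/C_0,\qquad \alpha\ge e^{-8L}. \tag{5}$$

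Assumption A2 gives $\varepsilon\le2MR$ and

$$\tfrac\varepsilon4\rho(x)^p\le F(x)+\varepsilon\le(MR+\varepsilon)\rho(x)^p. \tag{6}$$

Put $r=\gamma\varepsilon/(100M)$, so that $e^{-3L}R\le r\le R$. Let $\Xi$ consist of the $2n$ points $x^*\pm re_i$, where the $e_i$ are the coordinate vectors. By A1, A2 and (6), for $\xi\in\Xi$ and almost every $x$,

$$\nabla F(x)^T(x-\xi)\ge\gamma F(x)-\tfrac\gamma{25}(F(x)+\varepsilon). \tag{7}$$

For a state $(\mu,\Sigma)$, define

$$u_\xi=\Sigma^{-1/2}(\xi-\mu),\qquad \Phi^\xi=\frac\alpha2\|u_\xi\|^2+\ln\det(\Sigma/R^2),\qquad \Psi=\sum_{\xi\in\Xi}e^{\Phi^\xi}.$$

Up to an additive constant, $-\Phi^\xi/2$ is the log density at $\xi$ of the inflated model $\mathbf N(\mu,2\Sigma/\alpha)$. We will show that, at low temperature, $\Psi$ contracts until a good candidate is drawn. It cannot contract for long, because a normal density cannot be very large at all points of $\Xi$.

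Call a state *regular* if $\Psi\le e^{100nL}$. Call $z$ *typical* if $\|z\|^2\le100nL$ and $|u_\xi^Tz|\le10\sqrt L\|u_\xi\|$ for all $\xi\in\Xi$. Applying the normal tail bound to the coordinates of $Z$ and to each $u_\xi^TZ$ gives

$$P(Z\text{ is not typical})\le6ne^{-50L}\le e^{-40L}\le\alpha^4. \tag{8}$$

**Lemma 4.** *In a regular state, $\Psi\ge e^{-20nL}$. Moreover, for every $\xi\in\Xi$ and every typical $z$,*

$$\alpha\|u_\xi\|^2\le240nL,\qquad \alpha\big(|u_\xi^Tz|+\|u_\xi\|+2\|z\|^2+n+1\big)\le\tfrac12. \tag{9}$$

*Proof.* Let $d=-n^{-1}\ln\det(\Sigma/R^2)$. The average of $\|u_\xi\|^2$ over $\Xi$ is at least $r^2n^{-1}\operatorname{tr}\Sigma^{-1}$. By the arithmetic-geometric mean inequality, this is at least $r^2e^d/R^2$. Averaging the inequalities $\Phi^\xi\le100nL$ gives

$$e^d\le\frac{2nR^2}{\alpha r^2}(d+100L)\le e^{16L}(d+100L).$$

Since $L$ is large, $d\le20L$. This proves the lower bound on $\Psi$ and the first part of (9). The left side of the second part is at most $C\sqrt{\alpha nL^2}+C\alpha nL$, which is small by (5). □

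The next lemma bounds the selection pressure from below. From now on, let

$$\bar S=-F(X)+\tfrac T2q(Z),\qquad U_0=\varepsilon+nT,\qquad U=F(X)+U_0.$$

By A3, $|S-\bar S|\le h$.

**Lemma 5.** *In every state, $E[\bar\psi'(\bar S)U]\ge c\kappa/(N^2L)$.*

*Proof.* Put $\Lambda=-S$ and $\tau(t)=\max\{t,U_0\}$. Since $q\ge-n$ and $h\le\varepsilon$, we have $U\ge\tau(\Lambda)$. For typical $Z$, we also have $\Lambda\ge U-52LU_0$.

[i] We first locate $\Lambda$. Let $\nu^2=E\|X-x^*\|^2$. Some coordinate of $X-x^*$ has second moment at least $\nu^2/n$, and every nondegenerate scalar normal variable $Y$ satisfies $P(|Y|\le t\sqrt{EY^2})\le Ct$. Together with Markov's inequality, this gives

$$P\big(e^{-4L}\nu\le\|X-x^*\|\le e^{2L}\nu\big)\ge1-C\sqrt n\,e^{-4L}.$$

On this event, (6) places $U$ in a deterministic interval $[U_1,e^{14L}U_1]$. Hence, with probability at least $1-1/N$,

$$\Lambda\in\mathcal I:=[U_1-52LU_0,\ e^{14L}U_1],\qquad\text{where}\qquad\int_{\mathcal I}\frac{dt}{\tau(t)}\le66L.$$

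Cover $\mathcal I$ by consecutive half-open bins $I_l$ of length $b=\max\{h,T\}$, each meeting $\mathcal I$. Let $\tau_l=\inf_{I_l}\tau$. Since $b\le U_0$, we have $\tau\le2\tau_l$ on $I_l$, and therefore

$$\sum_l b/\tau_l\le CL. \tag{10}$$

[ii] For rank weights, choose $j$ with $\omega_j-\omega_{j+1}=\kappa$. For Boltzmann weights, take $j=1$. Let $S'$ be the $j$th largest of $S_2,\dots,S_N$. We claim that

$$|S_1-S'|<b\quad\Longrightarrow\quad w(S_1+h)-w(S_1-h)\ge\kappa h/b. \tag{11}$$

For rank weights, $b=h$. The first weight in (11) is then at least $\omega_j$, and the second is at most $\omega_{j+1}$.

For Boltzmann weights, $[S_1-h,S_1+h]$ contains an interval of length $\min\{h,T\}$ all of whose points are within $2T$ of $S'$. In (4), $S'\le t_0\le S'+T\ln N$. Since $\sigma'(x)\ge e^{-|x|}/4$, we have $w'\ge1/(30NT)$ on that interval. This proves (11).

[iii] Represent the variables $-S_i$ as the quantile function of $\Lambda$ applied to independent uniform variables. Split $[0,1]$ into consecutive cells of lengths $(j-1)/N$, $2/N$ and $(N-j-1)/N$. The count vector $(j-1,2,N-j-1)$ is a mode of the resulting multinomial distribution, so its probability is at least $(N+1)^{-2}$.

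Given these counts, the first uniform variable is in the middle cell with probability $2/N$. In that case $-S_1$ and $-S'$ are independent, each distributed as $\Lambda$ conditioned on the middle cell.

Let $\pi_l$ be the probability of $I_l$ under this conditional distribution. By [i], $\sum_l\pi_l\ge1/2$. Also, $\bar\psi'(\bar S)\ge[\psi(S+h)-\psi(S-h)]/(4h)$. Applying (11) when $-S_1$ and $-S'$ share a bin, and then the Cauchy-Schwarz inequality, we obtain

$$E[\bar\psi'(\bar S)U]\ge\frac{N\kappa}{4b}\cdot\frac2{N(N+1)^2}\sum_l\tau_l\pi_l^2\ge\frac\kappa{2(N+1)^2}\cdot\frac{(\sum_l\pi_l)^2}{\sum_lb/\tau_l}.$$

The result follows from (10). □

Fix $\xi\in\Xi$, and write $u=u_\xi$ and $y=u^Tz$. As Lemma 7 will show, the leading term in the change of $\Phi^\xi$ is $-\alpha^2\sum_iW_is(Z_i)$, where

$$s(z)=y-q+\frac\alpha2\big(y^2-\|u\|^2\big).$$

In a regular state, (9) gives

$$|s(z)|\le1/\alpha\ \text{ for typical }z,\qquad E[s^2]\le3\big(\|u\|^2+2n+\tfrac12\alpha^2\|u\|^4\big)\le CnL/\alpha. \tag{12}$$

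**Lemma 6.** *Let the state be regular.*

*(a) If $16nT\le\gamma\varepsilon$, then*

$$E[\psi(S)s]\ge(cC_0-C)\alpha NnL-CN\alpha^{-1}P(F(X)\le\varepsilon).$$

*(b) If $16nT\ge\gamma\varepsilon$ and $\Phi^\xi\ge41nL$, the same bound holds without its last term.*

*Proof.* [i] We approximate $s$ by $\operatorname{div}^*V$ for a field $V$ that points toward $u$. Let $m(z)$ be $1+\frac\alpha2(y+q+1)$ truncated to $[\frac12,\frac32]$, and set

$$V(z)=m(z)(u-z).$$

By (9), the truncation is inactive near every typical point. At such a point $\nabla m=\frac\alpha2(u+2z)$, so

$$\operatorname{div}V=-nm+\frac\alpha2\big(\|u\|^2+y-2\|z\|^2\big).$$

Using $\|z\|^2=q+n$, we obtain the identity

$$\operatorname{div}^*V=m(y-q)-\frac\alpha2\big(\|u\|^2+y-2q-2n\big)=s-\frac\alpha2\big(q^2-q-2n\big). \tag{13}$$

The remainder in (13) does not involve $u$. For typical points, (9) now gives

$$\operatorname{div}V\ge\frac\alpha2\|u\|^2-2n,\qquad|\operatorname{div}V|\le C/\alpha,\qquad|\operatorname{div}^*V|\le2/\alpha. \tag{14}$$

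Almost everywhere, whether or not the truncation is active,

$$|\operatorname{div}V|\le\tfrac32n+\tfrac\alpha2\big|\|u\|^2+y-2\|z\|^2\big|,\qquad|z^TV|\le\tfrac32(|y|+\|z\|^2).$$

Thus $s$, $\operatorname{div}V$ and $\operatorname{div}^*V$ all have $L^2$ norm at most $C/\alpha$. By (8) and the Cauchy-Schwarz inequality, the atypical points contribute at most $C\alpha$ to their absolute expectations. Since $Eq^2=2n$, (13) yields $E|s-\operatorname{div}^*V|\le C\alpha n$. Therefore

$$E[\psi(S)s]\ge E[\psi(S)\operatorname{div}^*V]-C\alpha Nn. \tag{15}$$

[ii] Both $\psi(S)$ and $\bar\psi(\bar S)$ lie between $\psi(\bar S-2h)$ and $\psi(\bar S+2h)$. They differ by at most $4h\bar\psi'(\bar S)\le8h\chi'(\bar S)$. Applying (3) with $G(z)=-F(\mu+\Sigma^{1/2}z)$ gives

$$E[\psi(S)\operatorname{div}^*V]\ge E[\chi'(\bar S)Q],\qquad Q:=m\nabla F(X)^T(X-\xi)+T\operatorname{div}V-8h|\operatorname{div}^*V|. \tag{16}$$

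By (7), the first term of $Q$ is at least $\frac7{16}\gamma F(X)-\frac1{16}\gamma\varepsilon$. Lemma 2(a) then shows that, almost everywhere,

$$\chi'(\bar S)\big(Q-\tfrac\gamma{16}U\big)\ge-N\big(8/\alpha+n+|\operatorname{div}V|+2|\operatorname{div}^*V|\big).$$

The right side is at least $-CN/\alpha$ at typical points, and its integral over the atypical points is at least $-CN\alpha$. Let $\pi$ be the probability that $Z$ is typical and $Q<\gamma U/16$. Combining these bounds with (15), (16), Lemma 2(a) and Lemma 5, we get

$$E[\psi(S)s]\ge\frac{c\gamma\kappa}{N^2L}-C\alpha Nn-\frac{CN}\alpha\pi\ge(cC_0-C)\alpha NnL-\frac{CN}\alpha\pi. \tag{17}$$

[iii] It remains to bound $\pi$. At typical points, (14) and the definition of $h$ give

$$Q\ge\tfrac7{16}\gamma F(X)-\tfrac18\gamma\varepsilon+T\big(\tfrac\alpha2\|u\|^2-2n\big). \tag{18}$$

If $F(X)\ge\max\{\varepsilon,16nT/\gamma\}$, then $U\le3F(X)$ and $Q\ge\frac3{16}\gamma F(X)\ge\gamma U/16$. In case (a), this gives $\pi\le P(F(X)\le\varepsilon)$, as required.

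In case (b), either $\alpha\|u\|^2\ge2nL$ or $\ln\det(\Sigma/R^2)\ge40nL$. Under the first alternative, the last term of (18) is at least $4nT$. Since $\frac3{16}\gamma\varepsilon\le3nT$, it follows that $\pi=0$.

Under the second alternative, $X$ has standard deviation at least $e^{20L}R$ in some direction. Since $16nT/\gamma\le e^{4L}\varepsilon$, A2 gives

$$\pi\le P\big(F(X)<16nT/\gamma\big)\le P\big(\|X-x^*\|\le e^{4L}R\big)\le e^{-16L}\le\alpha^2.$$

The last term of (17) is then absorbed by increasing $C$. □

Let $\mathcal E_k$ be the event that all $Z_i$ drawn at iteration $k$ are typical. Let $\mathcal S_k$ be the event that one of its candidates has $F(X_i)\le\varepsilon$. Put $\zeta=\exp(-100\alpha^3nL)$.

**Lemma 7.** *Suppose that $(\mu_k,\Sigma_k)$ is regular.*

*(a) If $16nT_k\le\gamma\varepsilon$, then $E[\Psi_{k+1}I\{\mathcal E_k\setminus\mathcal S_k\}\mid\mathscr F_k]\le\zeta\Psi_k$.*

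*(b) If $16nT_k\ge\gamma\varepsilon$, then $E[\Psi_{k+1}I\{\mathcal E_k\}\mid\mathscr F_k]\le\zeta\Psi_k+e^{43nL}$.*

*Proof.* All expectations are conditional on $\mathscr F_k$. Fix $\xi$, and set

$$a=\sum_iW_iZ_i,\qquad B=\sum_iW_iZ_iZ_i^T-I,\qquad D=\alpha^2B-\iota\alpha^4aa^T,\qquad v=u-\alpha a.$$

By (2),

$$\Phi_{k+1}^\xi-\Phi_k^\xi=\frac\alpha2\big(v^T(I+D)^{-1}v-\|u\|^2\big)+\ln\det(I+D).$$

Since $aa^T\preceq B+I$, we have $D\succeq-\alpha^2I$. Hence

$$(I+D)^{-1}\preceq I-D+2D^2,\qquad\ln\det(I+D)\le\operatorname{tr}D\le\alpha^2\operatorname{tr}B.$$

On $\mathcal E_k$, (5) and (9) give

$$\|a\|\le10\sqrt{nL},\qquad\alpha|a^Tu|\le1,\qquad\|D\|\le1,\qquad\|Du\|\le C\alpha\sqrt{nL}.$$

The last bound uses $Bu=\sum_iW_i(u^TZ_i)Z_i-u$. It follows that

$$\begin{aligned}\|v\|^2&\le\|u\|^2-2\alpha a^Tu+C\alpha^2nL,\\ v^TDv&\ge\alpha^2u^TBu-C\alpha^2nL,\\ \|Dv\|^2&\le C\alpha^2nL.\end{aligned}$$

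Consequently, on $\mathcal E_k$,

$$\Phi_{k+1}^\xi-\Phi_k^\xi\le Y+C\alpha^3nL,\qquad Y:=-\alpha^2\sum_iW_is(Z_i). \tag{19}$$

By (12), $|Y|\le\alpha$ on $\mathcal E_k$, so $e^Y\le1+Y+Y^2$ there. Everywhere, $1+Y+Y^2\ge3/4$. Lemma 1, Jensen's inequality and (12) give

$$EY=-\alpha^2E[\psi(S)s],\qquad EY^2\le\alpha^4NE[s^2]\le C\alpha^3NnL.$$

In case (a), we therefore have

$$E\big[e^YI\{\mathcal E_k\setminus\mathcal S_k\}\big]\le1+EY+EY^2-\tfrac34P(\mathcal S_k)\le1-(cC_0-C)\alpha^3NnL.$$

The last step uses Lemma 6(a), together with $P(\mathcal S_k)\ge P(F(X)\le\varepsilon)$ and $CN\alpha\le3/4$. For large $C_0$, (19) now gives the contraction factor $\zeta$ for each $e^{\Phi^\xi}$. Summing over $\xi$ proves (a).

In case (b), suppose first that $\Phi_k^\xi\ge41nL$. The same calculation with Lemma 6(b) gives the factor $\zeta$ without excluding $\mathcal S_k$. For every other $\xi$, (19) gives $\Phi_{k+1}^\xi\le41nL+1$ on $\mathcal E_k$. These terms contribute at most $2ne^{41nL+1}\le e^{43nL}$. □

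*Proof of Theorem 3:* Let $k_1=k_0+\lceil\alpha^{-3}\rceil$, so that $k_1+1\le e^{25L}$. Let $\mathcal A_k$ be the event that every iteration $l<k$ starts in a regular state and that $\mathcal E_l\setminus\mathcal S_l$ occurs.

By A4, $\Psi_0\le2ne^{2\alpha}\le e^{43nL}$. Lemma 7 gives, for $k\le k_1$,

$$E[\Psi_kI\{\mathcal A_k\}]\le(k+1)e^{43nL}\le e^{68nL}. \tag{20}$$

Part (a) of that lemma applies from iteration $k_0$ onward, so

$$E[\Psi_{k_1}I\{\mathcal A_{k_1}\}]\le e^{-100nL}e^{68nL}=e^{-32nL}. \tag{21}$$

If no $\mathcal S_k$ with $k<k_1$ occurs, then one of the following must happen.

1. Some $\mathcal E_k$ with $k<k_1$ fails. By (8), this has probability at most $k_1Ne^{-40L}\le e^{-14L}$.
2. For some $k\le k_1$, the event $\mathcal A_k$ occurs and state $k$ is not regular. By (20) and Markov's inequality, this has probability at most $e^{25L}e^{-32nL}\le e^{-7L}$.
3. The event $\mathcal A_{k_1}$ occurs and state $k_1$ is regular. Then $\Psi_{k_1}\ge e^{-20nL}$ by Lemma 4. By (21), this has probability at most $e^{-12nL}$.

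The total is at most $3e^{-7L}\le\delta$. Finally, $F(X)\le\varepsilon$ implies $H(X)\ge H^*-\varepsilon-\eta$, while $\sup H\le H^*+\eta$. □

## 4 GEOMETRIC CONVERGENCE RATE

In Theorem 3, the step size shrinks with $\ln(1/\varepsilon)$, and the iteration count involves the sixth power of this logarithm. When the objective grows at the same order at every scale, annealing reduces the dependence to nearly linear. The reason is Lemma 7(b): at positive temperature, the Boltzmann weights keep the state regular even after good candidates have been found.

**Assumption B1.** *There are $p\in[1,2]$ and $m_1,m_2>0$ such that $F(x)\ge m_1\|x-x^*\|^p$ everywhere and $\|\nabla F(x)\|\le m_2\|x-x^*\|^{p-1}$ almost everywhere.*

**Theorem 8.** *Assume A1 and B1, and let $\|\mu_0-x^*\|\le R$ and $\Sigma_0=R^2I$. Fix an integer $J\ge0$ and*

$$L\ge\ln\max\{C_0,\,n,\,30N,\,1/\gamma,\,m_2/m_1,\,J+1,\,1/\delta\}.$$

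*Let $\alpha$ be given by the formula in A5, and put $\varepsilon_j=m_1(2^{-j}R)^p$. Run the algorithm with Boltzmann weights, without restarts, in stages $j=0,\dots,J$ of $K=\lceil\alpha^{-3}\rceil$ iterations each. Use temperature $\gamma\varepsilon_j/(16n)$ in stage $j$. If $\eta\le\alpha\gamma\varepsilon_J/256$, then with probability at least $1-\delta$, every stage $j$ generates a candidate with $F(X)\le\varepsilon_j$.*

*Proof of Theorem 8:* In stage $j$, A2 and A3 hold with $\varepsilon_j$, $R_j=2^{-j}R$ and $M_j=m_2R_j^{p-1}$. Since $M_jR_j/\varepsilon_j=m_2/m_1$, Lemmas 4–7 apply with the same $L$ in every stage. The temperature satisfies the conditions of both parts of Lemma 7.

Let $\Psi^{(j)}$ be the potential of stage $j$, and let $r_j$ be the corresponding value of $r$. At a change of stage, both $R_j$ and $r_j$ are halved, and

$$x^*\pm\tfrac12r_je_i=\tfrac34(x^*\pm r_je_i)+\tfrac14(x^*\mp r_je_i).$$

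Since $e^{\Phi^\xi}$ is convex in $\xi$, every state satisfies $\Psi^{(j+1)}\le4^n\Psi^{(j)}$.

Let $\mathcal A_k$ now be the event that every iteration $l<k$ starts in a state that is regular for its stage and that $\mathcal E_l$ occurs. Put $v_j=E[\Psi^{(j)}_{jK}I\{\mathcal A_{jK}\}]$. By Lemma 7(b), for $0\le i\le K$,

$$E\big[\Psi^{(j)}_{jK+i}I\{\mathcal A_{jK+i}\}\big]\le\zeta^iv_j+Ke^{43nL}\le\zeta^iv_j+e^{68nL}. \tag{22}$$

Thus $v_{j+1}\le4^n(e^{-100nL}v_j+e^{68nL})$. By induction, $v_j\le e^{70nL}$, and the right side of (22) is at most $e^{71nL}$.

There are at most $e^{26L}$ pairs $(j,i)$. By Markov's inequality and (8), outside an event of probability $2e^{-3L}$, all samples are typical and all states in each stage, including its final state, are regular for that stage.

Let $\mathcal B_j$ be the event that $\mathcal A_{(j+1)K}$ occurs and stage $j$ has no candidate with $F\le\varepsilon_j$. Lemma 7(a) gives

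$$E\big[\Psi^{(j)}_{(j+1)K}I\{\mathcal B_j\}\big]\le\zeta^Kv_j\le e^{-30nL}.$$

By Lemma 4, the probability that $\mathcal B_j$ occurs and the stage ends in a regular state is at most $e^{-10nL}$. Summing over $j$, the total failure probability is at most $2e^{-3L}+e^{-9L}\le\delta$. □

For fixed $N$ and $\gamma$, accuracy $\varepsilon\le\varepsilon_0/2$ therefore costs $O(n^3L^6\ln(\varepsilon_0/\varepsilon))$ evaluations. Here $L$ depends on $\varepsilon$ only through a double logarithm. The rate theorem of Hu and Hu (2010) concerns a positive limiting temperature and growing sample sizes, and it counts iterations. Theorem 8 counts evaluations at a fixed sample size and applies at arbitrarily low final temperatures.

## 5 EXAMPLES

The following problems satisfy our assumptions. In each case $N$ and the weighting rule are fixed.

(1) *Concave programs.* Let $H_0$ be concave and $M$-Lipschitz on $\Re^n$. Let $\mathbb X$ be a compact convex set of diameter at most $\Delta$ onto which we can project, and let $x^*$ maximize $H_0$ over $\mathbb X$. Apply the algorithm to

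$$H(x)=H_0(x)-2M\operatorname{dist}(x,\mathbb X).$$

Then $F=H_0(x^*)-H$ is convex and $3M$-Lipschitz, and $F\ge M\operatorname{dist}(\cdot,\mathbb X)$. For $\varepsilon\le M\Delta$, A1 and A2 hold with $\gamma=p=1$, $R=2\Delta$ and Lipschitz constant $3M$. Projecting a candidate with $F\le\varepsilon$ onto $\mathbb X$ gives a feasible $\varepsilon$-optimal point. Starting from $\mu_0\in\mathbb X$, Theorem 3 finds one in $\widetilde O(n^3)$ evaluations after iteration $k_0$. Neither smoothness nor uniqueness of the optimum is needed.

(2) *Badly scaled smooth problems.* A strongly concave $H$ with Lipschitz gradient satisfies A1 and B1 with $\gamma=1$ and $p=2$. The ratio $m_2/m_1$ is twice the condition number. The cost in Theorem 8 is thus polylogarithmic in the condition number.

(3) *Nonconcave and multimodal problems.* Let $\varphi\ge1$ be any Lipschitz function on the unit sphere, and set

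$$F(x)=\|x-x^*\|\,\varphi\Big(\frac{x-x^*}{\|x-x^*\|}\Big).$$

Euler's identity gives A1 with $\gamma=1$, and B1 holds with $p=1$. The maximum and Lipschitz constant of $\varphi$ enter only through $L$, so $-F$ may have exponentially many narrow ridges. Adding any Borel function bounded by $h$ preserves A3. Such a function can create strict local maxima in every region of the search space.

## 6 CONCLUSIONS

We have shown that MARS with full-covariance normal models and step sizes $\alpha$ and $\alpha^2$ is a polynomial substitute for AAS on the nearly star-concave problems described by A1–A3. It reaches the worst-case accuracy scale $nT/\gamma$ of exact Boltzmann sampling without having to estimate the Boltzmann distribution. The same proof covers CE and rank-$\mu$ weights.

The proof uses the ratio of the two step sizes to keep the multiplier $m$ positive in Lemma 6. It does not cover the original recursion with $\beta=\alpha$, whose complexity we leave open, or models with independent coordinates. The constants and the dependence on $N$ are conservative, and we do not know whether the exponent three is optimal for these recursions.
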